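# Marginal Order Elevation by Factoring One Numerical Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver for a generative flow can be more accurate in distribution than along trajectories. The order theorem of Obzherin and Khrulkov (2026) gives conditions for this gain and identifies the leading density and Wasserstein errors. We reprove all of its conclusions by following particles. Up to a controlled error, one numerical step is an exact transport of the prescribed marginals followed by a small gradient displacement. Convexity gives the exact cost of that displacement, so a single coupling yields matching upper and lower bounds. The proof needs no Benamou–Brenier formula, negative Sobolev norm, Poisson equation or transport propagator. It assumes two bounded derivatives of the fields at every order.

## 1 Why Following Particles Is Enough

A generative flow moves random inputs along a velocity field,
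$$
\dot X_t=w_t(X_t),\qquad X_0\sim\rho_0 .
$$
Write $\rho_t$ for the law of $X_t$. The easiest way to bound a solver's error in the Wasserstein distance $W_2$ is to pair each numerical particle with the exact particle that started at the same point. This bound can be wasteful, because it charges for errors that only exchange particles.

Can a better pairing give the true error? It can, if we choose carefully among the many flows with marginals $\rho_t$.

**A simple example: compression with a shear.** Start from the uniform law on $(\mathbb R/2\pi\mathbb Z)^2$ and take
$$
w_t(x)=t\,(\sin x_1+a\sin x_2,\;0).
$$
The first Euler step moves nothing. Put $\tau=h^2/2$. Up to $O(h^4)$, the exact step is the shear $x_1\mapsto x_1+\tau a\sin x_2$ followed by the compression $x_1\mapsto x_1+\tau\sin x_1$. The leading root-mean-square particle error is therefore $\tau\sqrt{(1+a^2)/2}$. But the shear preserves the uniform law, and the compression is an optimal transport map. The leading $W_2$ error is $\tau/\sqrt2$ for every $a$.

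**What we prove.** Our subject is the theorem *Gauge-induced marginal order elevation* of Obzherin and Khrulkov (2026). We keep its setting and use none of its supporting lemmas. Their affine reachability results are a separate topic.

**Contributions.**

1. **One estimate for the sharp error.** The factorization in the example extends to every step covered by the theorem. It gives both sides of the Wasserstein expansion at once.
2. **Fewer prerequisites.** The tools are Liouville's formula, Grönwall's inequality, the minimum of a convex function and the truncation of a Fourier series.
3. **Two extensions.** The same estimate gives a sharper remainder when the projection is regular. Its simplest case gives the order bounds on $\mathbb R^d$.

Appendix A contains the statement and the complete proof. Appendix B gives the extensions, and Appendix C credits earlier work.

## 2 Which Flows Can Serve as the Reference?

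Call a field $b$ a *representative* of the path if
$$
\partial_s\rho_s+\operatorname{div}(\rho_sb_s)=0. \tag{1}
$$
The flow of a representative carries $\rho_t$ exactly to $\rho_{t+h}$.

Backward error analysis (Hairer et al., 2006) matches the step $\Psi$ of a method of order $p$ to the flow of a modified field
$$
w_h=w+\sum_{j=p}^{\ell}h^jE_j+h^{\ell+1}Q_h . \tag{2}
$$
Suppose that $\operatorname{div}(\rho_sE_j)=0$ for $p\le j<q$. Then (1) holds for both
$$
\bar w=w+\sum_{j=p}^{q-1}h^jE_j
\qquad\text{and}\qquad
b=\bar w+h^q\,\frac{m}{\rho_s}, \tag{3}
$$
where $m$ is any time-independent field with $\operatorname{div}m=0$. Thus the reference flow can absorb every error term below order $q$, together with a part of $E_q$ that we are free to choose.

## 3 What Does the Remaining Error Cost?

Let $\Pi_\rho$ be the orthogonal projection of $L^2(\rho)$ onto the closure of the smooth gradients. If $E_q(t)=\nabla\phi+m/\rho_t$ and $\Phi$ is the flow of $b$ over the step, then
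$$
\Psi=(\mathrm{Id}+h^{q+1}\nabla\phi)\circ\Phi+O(h^{q+2}).
$$
The map $\Phi$ makes no error in law. The other factor is an optimal transport map, so its cost is the size of its displacement. An approximate splitting of $E_q$ in $L^2$ works equally well, which is why no equation has to be solved for $\phi$.

**Order result.** One step has $W_2$ error $h^{q+1}\|\Pi_{\rho_t}E_q\|_{L^2(\rho_t)}+o(h^{q+1})$, and stable iteration has error $O(h^q)$. The leading density error is $-h^{q+1}\operatorname{div}(\rho_tE_q)$. Theorem 2 lists the hypotheses.

**Relation to the earlier proof.** Obzherin and Khrulkov first expand the density and then convert that expansion into a transport distance. Our Wasserstein argument does not use the density expansion, so the conversion disappears.

| Task | Earlier proof | This proof |
|---|---|---|
| Upper $W_2$ bound | Benamou–Brenier action of a density interpolation | Estimate (11) |
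| Lower $W_2$ bound | Separate expansion of test functions along an optimal coupling | The same estimate |
| Leading constant | Weighted Poisson problem and a $\dot H^{-1}$ identity | Fourier truncation |
| Density error | Duhamel's formula, with remainders in $L^\infty$ and $\dot H^{-1}$ | Integration of (4) |
| Terminal error | Lipschitz recursion | Unchanged |

## 4 Conclusions

Marginal order elevation is ordinary trajectory accuracy, measured against another flow with the same marginals. A good choice of that flow leaves only a gradient displacement, whose size is the leading Wasserstein error.

# Supplementary Material

**Notation and conventions.** Let $\mathbb T=\mathbb R^d/\Lambda$ be a flat torus and $I$ a compact time interval. Functions and fields on $\mathbb T$ are periodic on $\mathbb R^d$, and maps near the identity are identified with their lifts $\mathrm{Id}+g$, with $g$ periodic. If $\|Dg\|_\infty<1$ in operator norm, such a map is a diffeomorphism by the contraction principle. Remainders are uniform in space. We abbreviate $\|\cdot\|_s=\|\cdot\|_{L^2(\rho_s)}$.

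## A Factorization and Marginal Order

### A.1 Flows and gradient displacements

Let $X_s$, $t\le s\le t+h$, be the flow of a $C^1$ field $b$, with $X_t=\mathrm{Id}$. Then $X_s=\mathrm{Id}+O(h)$ in $C^1$, with a constant controlled by $\|b\|_{C^1}$. Liouville's formula $\partial_s\det DX_s=(\operatorname{div}b_s)(X_s)\det DX_s$ and the chain rule give
$$
\frac{d}{ds}\bigl[\rho_s(X_s)\det DX_s\bigr]
=\bigl[\partial_s\rho_s+\operatorname{div}(\rho_sb_s)\bigr](X_s)\,\det DX_s . \tag{4}
$$
For a representative the right side vanishes, so $(X_s)_\#\rho_t=\rho_s$ by change of variables.

**Lemma 1 (Cost of a small gradient displacement).** *Let $\phi\in C^2(\mathbb T)$ and $\varepsilon>0$ satisfy $\varepsilon\|D^2\phi\|_\infty<1$, and put $G=\mathrm{Id}+\varepsilon\nabla\phi$. For every probability measure $\mu$ on $\mathbb T$,*
$$
W_2(G_\#\mu,\mu)=\varepsilon\|\nabla\phi\|_{L^2(\mu)} .
$$

*Proof.* For fixed $x$, the function $y\mapsto|G(x)-y|^2+2\varepsilon\phi(y)$ is convex on $\mathbb R^d$ and has zero gradient at $y=x$. Hence
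$$
|G(x)-y|^2\ge\varepsilon^2|\nabla\phi(x)|^2+2\varepsilon\bigl(\phi(x)-\phi(y)\bigr).
$$
The right side is periodic in $y$, so the inequality also holds with the squared torus distance on the left. Since $G$ is invertible, every coupling of $G_\#\mu$ and $\mu$ has the form $(G(\xi),\eta)$ with $\xi,\eta\sim\mu$. Taking expectations cancels $\phi(\xi)-\phi(\eta)$, and $\eta=\xi$ attains the resulting bound. ∎

### A.2 The order theorem

**Theorem 2 (Marginal order elevation).** *Let $\rho\in C^2(I\times\mathbb T)$ be a path of positive probability densities, and let $w$ be a representative independent of $h$. Fix integers $1\le p\le q\le\ell$. For $0<h\le h_0$ and $[t,t+h]\subset I$, assume:*

- *(H1) The fields $w,E_j,Q_h$ in (2) are bounded in $C^2(I\times\mathbb T)$, uniformly in $h$.*
- *(H2) The numerical map $\Psi=\Psi_{t,h}$ differs in $C^1$ by $O(h^{q+2})$ from the flow of $w_h$ over $[t,t+h]$.*
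- *(H3) $\operatorname{div}(\rho_sE_j(s))=0$ for $s\in I$ and $p\le j<q$.*

*Then, as $h\downarrow0$,*
$$
\Psi_\#\rho_t-\rho_{t+h}=-h^{q+1}\operatorname{div}(\rho_tE_q(t))+O(h^{q+2})\quad\text{in }L^\infty, \tag{5}
$$
$$
W_2(\Psi_\#\rho_t,\rho_{t+h})=h^{q+1}\|\Pi_{\rho_t}E_q(t)\|_t+o(h^{q+1}). \tag{6}
$$
*The left side of (6) is at most $Ch^{q+1}$, where $C$ depends only on $\rho$ and the constants in (H1)–(H2). If this bound holds at every step of a uniform grid with $Nh=T$, and the steps are $(1+Lh)$-Lipschitz, then the numerical law $\mu_N$ started from $\rho_0$ satisfies*
$$
W_2(\mu_N,\rho_T)=O(N^{-q}). \tag{7}
$$

The original statement assumes a smooth path, $q>p$ and $C^{q+4}$ bounds, and has remainder $o(h^{q+1})$ in (5). It is therefore contained in Theorem 2.

*Proof.* Put $\varepsilon=h^{q+1}$ and $E=E_q(t)$. By (H3), the field $\bar w$ in (3) is a representative. By (H1), uniformly for $s\in[t,t+h]$,
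$$
w_h=\bar w+h^qE+O(\varepsilon)\quad\text{in }C^1(\mathbb T). \tag{8}
$$
Let $X_s$ be the flow of $w_h$ from time $t$.

**Factoring the step.** Fix any function $\phi\in C^2(\mathbb T)$ and any divergence-free field $m\in C^1(\mathbb T)$. Constants in (9)–(11) may depend on them. Set
$$
z=E-m/\rho_t,\qquad r=z-\nabla\phi .
$$
Let $Y_s$ be the flow from time $t$ of the representative $\bar w+h^qm/\rho_s$. Then $\Phi=Y_{t+h}$ carries $\rho_t$ to $\rho_{t+h}$. By (8) and $m/\rho_s=m/\rho_t+O(h)$,
$$
\frac{d}{ds}(X_s-Y_s)=\bigl[w_h(s,X_s)-w_h(s,Y_s)\bigr]+h^qz(Y_s)+O(\varepsilon). \tag{9}
$$
Grönwall's inequality gives $X_s-Y_s=O(\varepsilon)$, so the bracket is $O(\varepsilon)$. Also $z(Y_s)=z(\Phi)+O(h)$. Integrating (9) over the step and using (H2), we obtain
$$
\Psi=(G+\varepsilon r)\circ\Phi+O(\varepsilon h),\qquad G=\mathrm{Id}+\varepsilon\nabla\phi . \tag{10}
$$

**Wasserstein error.** For $\xi\sim\rho_t$, couple $\Psi(\xi)$ with $G(\Phi(\xi))$. Since $\Phi(\xi)\sim\rho_{t+h}$, equation (10) gives
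$$
W_2(\Psi_\#\rho_t,G_\#\rho_{t+h})\le\varepsilon\|r\|_{t+h}+O(\varepsilon h).
$$
For small $h$, Lemma 1 gives $W_2(G_\#\rho_{t+h},\rho_{t+h})=\varepsilon\|\nabla\phi\|_{t+h}$. The triangle inequality and $\rho_{t+h}/\rho_t=1+O(h)$ now yield
$$
\Bigl|\,\varepsilon^{-1}W_2(\Psi_\#\rho_t,\rho_{t+h})-\|\nabla\phi\|_t\Bigr|\le\|r\|_t+O(h). \tag{11}
$$

By the definition of the projection, there are smooth $\phi_n$ with $\nabla\phi_n\to\Pi_{\rho_t}E$ in $L^2(\rho_t)$. The field $u=E-\Pi_{\rho_t}E$ is orthogonal in $L^2(\rho_t)$ to the gradient of every Fourier mode. This says that $k\cdot\widehat{\rho_tu}(k)=0$ for every frequency $k$. The Fourier sums $m_n$ of $\rho_tu$ over $|k|\le n$ are therefore smooth and divergence-free. They converge to $\rho_tu$ in $L^2(dx)$, so $m_n/\rho_t\to u$ in $L^2(\rho_t)$. Thus
$$
r_n=E-m_n/\rho_t-\nabla\phi_n\to0\quad\text{in }L^2(\rho_t).
$$
Apply (11) to $(\phi_n,m_n)$. Letting first $h\downarrow0$ and then $n\to\infty$ proves (6).

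**Terminal error.** With $\phi=0$ and $m=0$, estimate (11) gives the uniform local bound $Ch^{q+1}$. Put $e_k=W_2(\mu_k,\rho_{kh})$ and take $L\ge0$ without loss of generality. Pushing couplings through one numerical step gives $e_{k+1}\le(1+Lh)e_k+Ch^{q+1}$. Since $e_0=0$, we get $e_N\le CTe^{LT}h^q$, which is (7).

**Density error.** Put $f=\operatorname{div}(\rho_tE)$, a $C^1$ function. For $b=w_h$, equation (8) shows that the right side of (4) is $h^qf+O(\varepsilon)$. Integrate over the step and use (H2) to replace $X_{t+h}$ by $\Psi$:
$$
\rho_{t+h}(\Psi)\det D\Psi-\rho_t=\varepsilon f+O(\varepsilon h).
$$
As $\Psi=\mathrm{Id}+O(h)$ in $C^1$, it is a diffeomorphism for small $h$, and $(\Psi_\#\rho_t)\circ\Psi=\rho_t/\det D\Psi$. Divide by $\det D\Psi=1+O(h)$ and use $f=f\circ\Psi+O(h)$ to obtain
$$
(\rho_{t+h}-\Psi_\#\rho_t)\circ\Psi=\varepsilon f\circ\Psi+O(\varepsilon h).
$$
Since $\Psi$ is onto, this is (5). ∎

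## B Sharper Remainder and Euclidean Paths

Theorem 2 does not depend on this appendix.

**Corollary 3 (Remainder of the next order).** *In Theorem 2, if $\Pi_{\rho_t}E_q(t)=\nabla\phi$ with $\phi\in C^2(\mathbb T)$, then the remainder in (6) is $O(h^{q+2})$.*

*Proof.* The field $m=\rho_t(E_q(t)-\nabla\phi)$ is $C^1$ and divergence-free. For this pair, (11) holds with $r=0$. ∎

The extra hypothesis is automatic if one invokes Schauder theory. For $0<\alpha<1$, positive $\rho_t\in C^{1,\alpha}$ and mean-zero $f\in C^{0,\alpha}$, the equation $\operatorname{div}(\rho_t\nabla\phi)=f$ has a solution in $C^{2,\alpha}(\mathbb T)$ (Gilbarg and Trudinger, 2001, Chapters 6 and 8). Apply this to $f=\operatorname{div}(\rho_tE_q(t))$.

**Corollary 4 (Order bounds on $\mathbb R^d$).** *Let $\rho\in C^1(I\times\mathbb R^d)$ be a path of probability densities, possibly vanishing, with bounded second moments. Let $w$ be a representative and assume (H3). Suppose that $w,E_j,Q_h$ are $C^1$, with uniformly bounded spatial Lipschitz constants and values at $x=0$. Suppose also that the flow $X$ of $w_h$ satisfies*
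$$
|\Psi(x)-X_{t+h}(x)|\le Ch^{q+1}(1+|x|).
$$
*Then the local $W_2$ error is $O(h^{q+1})$. If these hypotheses hold uniformly on $[0,T]$ and the steps are $(1+Lh)$-Lipschitz, then (7) holds.*

*Proof.* The flow of $\bar w$ exists globally and has linear growth. By (4), its endpoint map $\Phi$ carries $\rho_t$ to $\rho_{t+h}$. Since $|w_h-\bar w|\le Ch^q(1+|x|)$, Grönwall's inequality gives $|\Psi(x)-\Phi(x)|\le C'h^{q+1}(1+|x|)$. Take the $L^2(\rho_t)$ norm, and repeat the recursion for $e_k$. ∎

For example, let $\rho_t=\mathcal N(0,e^{2\beta t}I_2)$ and $w=\beta(x+Jx)$, where $J$ is a quarter turn. Euler has $E_1=-\beta^2Jx$, so Corollary 4 applies with $q=2$. Obzherin and Khrulkov treat this example by a separate calculation, since it lies outside the torus setting.

## C Attribution and Scope

**The statement is inherited.** The order theorem and its formulation are due to Obzherin and Khrulkov (2026). The recursion for (7) is standard and is the one they use. Our density calculation is the counterpart of their Duhamel argument along characteristics. The splitting of $L^2(\rho)$ into gradient and solenoidal parts is classical (Ambrosio et al., 2008).

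**The factorization has a classical model.** Equation (10) is an approximate polar factorization. Brenier (1991) introduced that factorization and related it to the Helmholtz decomposition. We borrow the idea but do not need his existence theorem.

Lemma 1 is a case of the elementary sufficiency direction in the optimality criterion of Knott and Smith (1984) and Brenier. See Cordero-Erausquin (1999) for periodic measures, and Villani (2009) and Glaudo (2018) for small potentials on manifolds.

**The closest first-order arguments.** Finamore et al. (2026, Theorem 3.17) prove that solenoidal displacements of a fixed positive density have no first-order effect in $W_2$. On the torus they also argue with a measure-preserving flow and smooth approximation, two devices used above. Their lower bound (Lemma 3.7) is a separate estimate of a $c$-transform. Greengard et al. (2022) obtain a remainder of the kind in Corollary 3 for density perturbations, by linearizing the Monge–Ampère equation.

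**What is added here.** The contribution is the arrangement of the proof. The cancelled coefficients and the solenoidal part of $E_q$ are placed in the single reference flow (3). Both Wasserstein conclusions then follow from the two-sided estimate (11). As in the original theorem, (H3) is a hypothesis, and we do not assert that a representative satisfying it always exists.
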